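# Stable Autoregressive Transport via Random Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Knothe–Rosenblatt (KR) map generates a random vector one conditional quantile at a time. It is the map computed by a monotone autoregressive flow that fits its target exactly. We determine how strongly this map amplifies perturbations of a typical Gaussian seed, and how the answer depends on the order of the variables. Our targets are the densities $e^{-V}$ on $\mathbb R^d$ with $\|\nabla^2V-I\|\le\rho<1$, for which optimal transport has a dimension-free Lipschitz constant. In a fixed order, the largest amplification over this class is $d^{\Theta(\rho)}$. For small $\rho$, a uniformly random order lowers it to $d^{O(\rho^2)}$. For every $\rho$, on all but a vanishing fraction of the coordinates, a random order lowers it to $K^{(1+o(1))\log d/\log\log d}$, where $K=(1-\rho^2)^{-1/2}$. The constant $K$ is exact, and no ordering rule that ignores the target does better.

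## 1 Introduction

A transport-based generative model turns a Gaussian seed $Z$ into a sample $T(Z)$. The operator norm of the Jacobian $DT(Z)$ measures how much errors in the seed are amplified, and how large backpropagated gradients can be. For strongly log-concave targets, this norm is bounded independently of the dimension for the optimal transport map (Caffarelli, 2000) and for the maps behind diffusion and flow matching (Kim & Milman, 2012; Stéphanovitch, 2026). Lee et al. (2021) studied the corresponding conditioning question for padded coupling flows.

Autoregressive flows (Papamakarios et al., 2017; Huang et al., 2018) are less well understood. Once an order is chosen, the only increasing triangular map that fits the target is the KR map (Bogachev et al., 2005). Marzouk et al. (2025) bound its derivatives on compact domains through norms of the densities. Kolesnikov & Röckner (2014) bound each column of the inverse Jacobian in mean square, which loses a factor $\sqrt d$ in operator norm. Mikulincer & Shenfeld (2024) show that its analogue on Wiener space need not be Lipschitz. These results leave open how large the Jacobian is at the seeds one actually draws.

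They also leave open the role of the order. Autoregressive models are sensitive to it, and a good order is hard to find (Papamakarios et al., 2017), so orders are often drawn at random (Uria et al., 2014). For triangular maps, existing theory selects an order using known sparsity (Spantini et al., 2018) or known smoothness (Irons et al., 2022). To our knowledge, no benefit of a random order for the conditioning of the map has been proved.

We address both questions, with the results in Table 1. A fixed order can amplify perturbations polynomially in $d$, however close the target's condition number is to one, and we find the exponent up to an absolute constant (Section 4). A random order removes the polynomial growth on all but the last $d/\log d$ coordinates, and we find the exact rate that remains (Section 5).

**Table 1.** Largest Jacobian norm at a typical seed over the class $\mathcal P_d(\rho)$. Factors depending only on $\rho$ are omitted. The notation is defined in Section 2.

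| Map | Outputs | Jacobian norm | Reference |
|---|---|---|---|
| Optimal transport | all | $1$ | Caffarelli (2000) |
| KR, fixed order | first $k$, $d/2\le k\le d$ | $d^{\Theta(\rho)}$ | Theorems 4.2, 4.4 |
| KR, random order | first $k$, $d/2\le k\le d-d/\log d$ | $K^{(1+o(1))L_d}$ | Theorems 5.2, 5.4 |
| KR, random order | all | at most $d^{e\beta^2}$ | Theorem 5.2 |

## 2 Preliminaries

**Notation and General Assumptions.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\gamma$ for the standard Gaussian measure. The letters $c,C$ denote positive absolute constants.

For $0<\rho<1$, the class $\mathcal P_d(\rho)$ consists of the densities $e^{-V}$ on $\mathbb R^d$ such that $\Delta=\nabla^2V-I$ satisfies $\|\Delta\|\le\rho$ everywhere. We assume that $V$ is smooth with bounded derivatives of every order at least two. No estimate depends on the higher derivatives. After rescaling, these are the log-concave targets of condition number at most $\kappa=(1+\rho)/(1-\rho)$. Put
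$$\beta=\frac{\rho}{\sqrt{1-\rho^2}},\qquad K=\sqrt{1+\beta^2}=\frac{\kappa+1}{2\sqrt\kappa},\qquad L_d=\frac{\log d}{\log\log d}.$$

Let $V_S$ be the potential of the marginal on the coordinates in $S$. The classes $\mathcal P_d(\rho)$ are closed under products, conditioning and marginalization. For marginals, the lower Hessian bound is Prékopa's theorem. The other bounds follow by writing derivatives of $V_S$ as conditional cumulants, for example $\nabla^2V_S=\mathbb E[\nabla_S^2V\mid x_S]-\operatorname{Cov}(\nabla_SV\mid x_S)$. Every member satisfies the Poincaré inequality $\operatorname{Var}f\le(1-\rho)^{-1}\mathbb E|\nabla f|^2$ (Brascamp & Lieb, 1976).

**Autoregressive Transport.** For $i\notin S$, let $F_{i|S}$ and $Q_{i|S}$ be the conditional distribution function and quantile function of $X_i$ given $X_S$. With $\Phi$ the standard normal distribution function, the KR map is
$$T_k(z)=Q_{k|[k-1]}\big(\Phi(z_k)\mid T_{<k}(z)\big).\tag{1}$$
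For a permutation $\pi$, let $T^\pi$ be the KR map in the order $\pi$, and let $T^\pi_{\le k}$ be the first $k$ coordinates it generates. Throughout, $Z\sim\gamma$.

**Matrix Inequalities.** For a random matrix $F$, let $\|F\|_p=(\mathbb E\operatorname{tr}(F^\top F)^{p/2})^{1/p}$. We use three published inequalities.

- *Noncommutative Stein inequality* (Pisier & Xu, 1997; for the constant, Randrianantoanina, 2002, and Junge & Xu, 2005). There is an absolute constant $C_0$ with the following property. For $p\ge2$ and any filtration $(\mathcal G_k)$, the matrix with $k$-th row $\mathbb E[F_{k\cdot}\mid\mathcal G_k]$ has $\|\cdot\|_p$-norm at most $C_0p\|F\|_p$.
- *Lieb–Thirring inequality* (Lieb & Thirring, 1976). For $G,N\succeq0$ and $q\ge1$, we have $\operatorname{tr}(N^{1/2}GN^{1/2})^q\le\operatorname{tr}(N^qG^q)$.
- *Hilbert's inequality.* The matrix with zero diagonal and off-diagonal entries $1/(k-a)$ has operator norm at most $\pi$.

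## 3 Quantile Derivatives for the Jacobian

### 3.1 Definition and Pointwise Bounds

The Jacobian of (1) is built from the vectors
$$\psi_{i|S}(x_S,x_i)=\nabla_{x_S}Q_{i|S}(u\mid x_S)\Big|_{u=F_{i|S}(x_i\mid x_S)}=-\frac{\nabla_{x_S}F_{i|S}}{\partial_{x_i}F_{i|S}}.$$
They are called quantile partial effects by Chen et al. (2025) and causal velocities by Xi et al. (2025). Part (i) of the next lemma is the mixed differential equation of Chen et al.

**Lemma 3.1.** *For a target in $\mathcal P_d(\rho)$, write $\psi=\psi_{i|S}$, $y=x_i$ and $U=V_{S\cup\{i\}}$. Then:*

**(i)** $\partial_y^2\psi-\partial_yU\,\partial_y\psi=\partial_y^2U\,\psi+\nabla_S\partial_yU$;

**(ii)** $\displaystyle\psi=-\frac{\mathbb E[\nabla_SV\mid x_S,X_i>y]-\mathbb E[\nabla_SV\mid x_S]}{\mathbb E[\partial_iV\mid x_S,X_i>y]}$;

**(iii)** $|\psi|\le\beta$.

Let $\Psi$ be the strictly lower triangular matrix with rows $\psi_k=\psi_{k|[k-1]}$. Differentiating (1) gives $DT=\Psi\,DT+\Sigma$, where $\Sigma=\operatorname{diag}(\partial_kT_k)$. Hence
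$$DT(z)=B(T(z))\,\Sigma,\qquad B=(I-\Psi)^{-1},\qquad(1+\rho)^{-1/2}\le\Sigma_{kk}\le(1-\rho)^{-1/2}.\tag{2}$$
The bounds on $\Sigma$ are the one-dimensional case of Caffarelli's theorem. It therefore suffices to study $B$ at a random point of the target. For $T_{\le k}$, the relevant matrix is the leading $k\times k$ block $B_k$.

### 3.2 A Fixed-Point Equation

The rows of $\Psi$ involve $d$ different marginals. The next identity expresses them through the single matrix $\Delta$.

Freeze $x_{<k}$, and let $P_t^k$ be the diffusion semigroup in $x_k$ with generator $\mathcal L_k=\partial_k^2-\partial_kV_{[k]}\,\partial_k$. It is reversible for the law of $X_k$ given $x_{<k}$. Define
$$\mathcal R_kf=\int_0^\infty e^{-t}P_t^k\,\mathbb E[f\mid x_{\le k}]\,dt.$$
This operator fixes functions of $x_{<k}$. It contracts $L^2$ and $L^\infty$, also conditionally on $x_{\le j}$ for any $j<k$.

**Proposition 3.2 (Fixed-Point Equation).** *Let $v\in\mathbb R^j$. Define a vector field $b$ by $b_{\le j}=v$ and $b_k=\psi_k\cdot b_{<k}$ for $k>j$. Then*
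$$b_k=-\mathcal R_k(\Delta b)_k\qquad\text{for all }k>j.$$

The field $b$ is the response of the sample when $x_{\le j}$ moves in direction $v$ and the remaining seeds stay fixed. For $v=e_j$ it is column $j$ of $B$.

**Corollary 3.3 (Bessel Inequality).** *We have $\mathbb E[|b_{>j}|^2\mid x_{\le j}]\le\beta^2|v|^2$. Moreover, for every $S$ and $x_S$,*
$$\sum_{i\notin S}\mathbb E\big[\psi_{i|S}\psi_{i|S}^\top\mid x_S\big]\preceq\beta^2I.$$

By Lemma 3.1, one coordinate can have a squared response of at most $\beta^2$ to a unit perturbation. Corollary 3.3 says that all candidates for the next position share this same budget. This is why choosing the next coordinate at random helps.

## 4 Jacobian Growth in a Fixed Order

### 4.1 Upper Bound by Noncommutative Martingales

For a matrix field $F$, let $(\mathcal RF)_{kj}=\mathcal R_kF_{kj}$. Let $\mathcal R_<F$ be the strictly lower triangular part of $\mathcal RF$. Proposition 3.2 gives
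$$B=I-\mathcal R_<(\Delta B).\tag{3}$$

**Lemma 4.1.** *For $p\ge2$, both $\mathcal R$ and $\mathcal R_<$ have norm at most $C_0p$ with respect to $\|\cdot\|_p$.*

The proof represents the conditioning, the diffusion and the triangular truncation by one filtration, so the factor $p$ is paid only once. Equation (3) can then be solved for $p$ up to order $1/\rho$, in the manner of the elliptic estimates of Meyers (1963).

**Theorem 4.2 (Fixed Order, Upper Bound).** *For every target in $\mathcal P_d(\rho)$ and every order,*
$$\big(\mathbb E\|DT(Z)\|^2\big)^{1/2}\le\frac2{1-\rho}\,d^{\min\{2C_0\rho,\,1/2\}}.$$

### 4.2 Lower Bound by a Hilbert Matrix Amplifier

For a Gaussian target, $DT$ is a Cholesky factor and has norm at most $(1-\rho)^{-1/2}$ in every order. A lower bound must therefore be nonlinear. We use the fact that the Hilbert matrix is bounded while its triangular part has norm of order $\log n$. The same fact underlies Menshov's example for orthogonal series (Kashin & Saakyan, 1989) and the sharpness of the Stein inequality (Junge & Xu, 2005).

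Given inputs $x\in\mathbb R^n$, we generate $Y=(s_1,s_1',y_1,\dots,s_n,s_n',y_n)$ in the displayed order. For a small constant $\eta$, set
$$\epsilon=\frac{\eta^2}{\log n},\qquad M=\frac{12}{\eta^3},\qquad h_{ak}=\frac{\eta\,\mathbf 1_{k\ne a}}{k-a},\qquad w=hy,$$
where $h_{aa}=0$, and let
$$W(x,Y)=-\epsilon\sum_{a=1}^n\big(\sin(Mx_a)\sin s_a-\cos(Mx_a)\sin s_a'\big)\sin w_a.$$
The conditional law of $Y$ is $q_x=e^{-W(x,\cdot)-g(x)}\gamma$, where $g$ normalizes it. The *output* is $o=n^{-1/2}\sum_ky_k$. We view it as a function of $x$ and of the seeds of the KR map of $q_x$.

**Lemma 4.3 (Amplifier).** *There are absolute constants $\eta$ and $n_0$ such that, for $n\ge n_0$:*

**(i)** $\|\nabla^2(W+g)\|\le18\epsilon M^2$;

**(ii)** *for every $x$ and every $A\subseteq[n]$ with $|A|\ge n/2$, we have $|\nabla_{x_A}o|\ge2$ with probability at least $0.9$.*

The variables $s_a,s_a'$ carry the sign of the interaction between $x_a$ and $y$. Until they are generated, that interaction nearly averages to zero. The sampler thus sees only the triangular part of $h$, while the Hessian sees all of $h$. Taking $n=e^{\Theta(1/\rho)}$ and arranging amplifiers in a tree matches Theorem 4.2.

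**Theorem 4.4 (Fixed Order, Lower Bound).** *For every $\rho\in(0,1)$ and $d\ge14$, there are a target in $\mathcal P_d(\rho)$ and a unit vector $u$, supported on the first $\lfloor d/2\rfloor$ coordinates, such that*
$$\mathbb P\big(|DT(Z)^\top u|\ge\tfrac14d^{c\rho}\big)\ge0.8.$$

The vector $u$ does not depend on the seed. So the backpropagated gradient of one fixed linear statistic is polynomially large for most seeds, although that statistic has variance at most $1/(1-\rho)$.

## 5 Jacobian Growth in a Random Order

### 5.1 Upper Bound by Trace Moments

Let $\pi$ be a uniform permutation independent of $Z$. At step $k+1$, Corollary 3.3 spreads the budget $\beta^2$ over $d-k$ candidates. We track the effect through trace moments, a standard approach to random matrix products (Huang et al., 2022).

**Proposition 5.1.** *Let $q\ge1$, $\lambda>0$, $\Lambda=1+(1+\lambda)\beta^2$ and $\tau_k=\sum_{j=0}^{k-1}(d-j)^{-1}$. In a uniformly random order, every target in $\mathcal P_d(\rho)$ satisfies*
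$$\big(\mathbb E\|B_k\|^{2q}\big)^{1/2q}\le\sqrt{1+1/\lambda}\,\exp\left(\frac{\log d+(\Lambda^q-1)\tau_k}{2q}\right).$$

**Theorem 5.2 (Random Order, Upper Bound).**

**(i)** *For every target in $\mathcal P_d(\rho)$,*
$$\big(\mathbb E\|DT^\pi(Z)\|^2\big)^{1/2}\le\sqrt{\frac2{1-\rho}}\,(ed)^{e\beta^2}.$$

**(ii)** *Fix $\rho\in(0,1)$ and $\delta>0$, and let $k=\lfloor d-d/\log d\rfloor$. As $d\to\infty$, uniformly over $\mathcal P_d(\rho)$,*
$$\mathbb P\big(\|DT^\pi_{\le k}(Z)\|\le K^{(1+\delta)L_d}\big)\to1.$$

For small $\rho$, part (i) and Theorem 4.4 separate fixed from random order by a power of $d$, for the full map and on the same target. Part (ii) gives a separation for every $\rho$, since $K^{L_d}=d^{o(1)}$. This parallels the use of random rearrangements to control partial sums of orthogonal series (Garsia, 1964).

### 5.2 Sharpness of the Rate

The growth that remains comes from short chains of variables that happen to be generated in their own order.

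**Lemma 5.3 (Chains).** *For $\rho,\delta\in(0,1)$ there are an integer $\ell$ and $p_0>0$ with the following property. For every positive multiple $m$ of $\ell$, some target in $\mathcal P_m(\rho)$ satisfies, in its natural order,*
$$\mathbb P\big(B_{m1}\ge K^{(1-\delta)m}\big)\ge p_0^m.$$

Among $d/m$ independent chains, one is likely to appear in its natural order as long as $m!$ is well below $d$. This is the source of $L_d$.

**Theorem 5.4 (Random Order, Lower Bound).** *Fix $\rho,\delta\in(0,1)$. There are targets in $\mathcal P_d(\rho)$ such that, as $d\to\infty$,*
$$\mathbb P\big(\|DT^\pi_{\le\lfloor d/2\rfloor}(Z)\|\ge K^{(1-\delta)L_d}\big)\to1.$$
*The same holds if $\pi$, independent of $Z$, has any other law that is fixed before the target is chosen.*

## 6 Conclusion

On well-conditioned log-concave targets, autoregressive transport amplifies a typical seed by up to $d^{\Theta(\rho)}$ in a fixed order (Theorems 4.2 and 4.4). In a random order, the first $d-d/\log d$ coordinates are amplified by at most $K^{(1+o(1))\log d/\log\log d}$, and this is optimal among rules that ignore the target (Theorems 5.2 and 5.4).

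Some questions remain. If the last $d/\log d$ coordinates are included, our random-order bounds leave a gap between $K^{(1-o(1))L_d}$ and $d^{e\beta^2}$. The constants in the fixed-order exponents do not match. An order chosen with knowledge of the target may do better than a random one. Finally, our results concern the exact map and do not address training.

## A Discussion on Quantile Derivatives

### A.1 Proofs for Section 3.1

**Proof of Lemma 3.1.** Fix $x_S$, and let $p$ be the conditional density of $X_i$. All expectations are conditional on $x_S$. Since $\nabla_Sp=-(\nabla_SU-\mathbb E\nabla_SU)p$,
$$\psi\,p(y)=-\int_y^\infty(\nabla_SU-\mathbb E\nabla_SU)\,p,\qquad p(y)=\int_y^\infty\partial_yU\,p.\tag{4}$$
Differentiating the first identity gives $\partial_y\psi-\psi\,\partial_yU=\nabla_SU-\mathbb E\nabla_SU$. Differentiating again gives (i). Dividing the identities in (4) gives (ii), because $\nabla U=\mathbb E[\nabla_{S\cup\{i\}}V\mid x_S,x_i]$.

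Since $\mathbb E\partial_yU=0$, both integrals in (4) are covariances with $\mathbf 1_{X_i>y}$. With $X_i'$ an independent copy of $X_i$, this yields
$$\psi=-\frac{\mathbb E\big[\mathbf 1_{X_i'\le y<X_i}\int_{X_i'}^{X_i}\nabla_S\partial_yU\big]}{\mathbb E\big[\mathbf 1_{X_i'\le y<X_i}\int_{X_i'}^{X_i}\partial_y^2U\big]}.\tag{5}$$
Put $a=\partial_y^2U>0$. Each column of $\nabla^2U-I$ has length at most $\rho$, so
$$|\nabla_S\partial_yU|^2\le\rho^2-(a-1)^2=\beta^2a^2-\frac{(a-1+\rho^2)^2}{1-\rho^2}\le\beta^2a^2.$$
Substituting into (5) proves (iii). ∎

In particular, $B$ and the fields $b$ are bounded in each fixed dimension. This justifies the differentiations under integrals below.

### A.2 Proofs for Section 3.2

**Proof of Proposition 3.2.** Let $k>j$. The vector $b_{<k}$ depends only on $x_{<k}$. Taking its inner product with Lemma 3.1(i) gives
$$\mathcal L_kb_k=(\nabla^2V_{[k]}\,b_{\le k})_k.$$
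For $k\le l<d$ we have
$$\nabla V_{[l]}(x_{\le l})=\int_0^1(\nabla_{\le l}V_{[l+1]})\big(x_{\le l},Q_{l+1|[l]}(u\mid x_{\le l})\big)\,du.$$
Differentiate in the direction $b_{\le l}$. The quantile moves at speed $\psi_{l+1}\cdot b_{\le l}=b_{l+1}$, so
$$\nabla^2V_{[l]}\,b_{\le l}=\mathbb E\big[(\nabla^2V_{[l+1]}\,b_{\le l+1})_{\le l}\mid x_{\le l}\big].$$
Iterating over $l$ gives $\mathcal L_kb_k=\mathbb E[(\nabla^2V\,b)_k\mid x_{\le k}]$. Equivalently,
$$(I-\mathcal L_k)b_k=f,\qquad f=-\mathbb E[(\Delta b)_k\mid x_{\le k}].$$
The diffusion $\xi_t$ generated by $\mathcal L_k$ has Lipschitz drift, and both $b_k$ and $f$ are bounded. By Itô's formula, $e^{-t}b_k(\xi_t)+\int_0^te^{-s}f(\xi_s)\,ds$ is a bounded martingale. Taking expectations and letting $t\to\infty$ proves the claim. ∎

**Proof of Corollary 3.3.** Condition on $x_{\le j}$. Since each $\mathcal R_k$ contracts $L^2$,
$$\mathbb E|b_{>j}|^2\le\mathbb E|\Delta b|^2\le\rho^2\big(|v|^2+\mathbb E|b_{>j}|^2\big).$$
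Rearranging gives the first claim.

For the second, relabel so that $S=[j]$. Take $i>j$ and a function $\varphi$ with $\varphi'\in C_c^\infty(\mathbb R)$. We differentiate $\mathbb E[\varphi(X_i)\mid x_S]$ in direction $v$ in two ways, generating $X_i$ either by (1) or directly by $Q_{i|S}$. This gives
$$\mathbb E[\varphi'(X_i)\,b_i\mid x_S]=\mathbb E[\varphi'(X_i)\,\psi_{i|S}\cdot v\mid x_S].$$
Hence $\psi_{i|S}\cdot v=\mathbb E[b_i\mid x_S,x_i]$, which is the identity of Hoderlein & Mammen (2007). By Jensen's inequality,
$$\sum_{i>j}\mathbb E[(\psi_{i|S}\cdot v)^2\mid x_S]\le\mathbb E[|b_{>j}|^2\mid x_S]\le\beta^2|v|^2.\qquad∎$$

## B Discussion on Fixed Orders

### B.1 Proofs for Section 4.1

**Proof of Lemma 4.1.** We use a dilation in the style of Rota (1962). Fix $t>0$ and draw $X$ from the target. Given $X$, draw $X_1',\dots,X_d'$ independently, with $X_k'\sim P^k_{t/2}(X_k,\cdot)$. Let $\sigma_1,\sigma_2,\dots$ be uniform signs, independent of each other and of $(X,X')$. Let $\mathcal G_k$ be generated by $X_{<k}$, $X'_{\le k}$ and $\sigma_{<k}$. These fields increase with $k$.

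Given $X_{\le k}$, the variables $X'_{\le k}$ are independent of $X_{>k}$. By reversibility, the law of $X_k$ given $\mathcal G_k$ is $P^k_{t/2}(X_k',\cdot)$. Writing $f_k=\mathbb E[f\mid x_{\le k}]$, we obtain
$$\mathbb E[f(X)\mid\mathcal G_k]=(P^k_{t/2}f_k)(X_{<k},X_k'),\qquad\mathbb E\big[\mathbb E[f(X)\mid\mathcal G_k]\,\big|\,X\big]=P^k_tf_k.$$
Apply the Stein inequality to $F(X)$ and then condition on $X$, which contracts $\|\cdot\|_p$. The matrix with entries $P_t^k\mathbb E[F_{kj}\mid x_{\le k}]$ therefore has norm at most $C_0p\|F\|_p$. Integrating against $e^{-t}dt$ proves the bound for $\mathcal R$.

For $\mathcal R_<$, apply the Stein inequality to $F\operatorname{diag}(\sigma)$, which has the same norm as $F$. The resulting entries are $\sigma_j\mathbf 1_{j<k}\mathbb E[F_{kj}\mid\mathcal G_k]$. Multiply on the right by $\operatorname{diag}(\sigma)$ and finish as before. ∎

**Proof of Theorem 4.2.** If $2C_0\rho\le1/2$, take $p=1/(2C_0\rho)\ge2$. Equation (3) and Lemma 4.1 give
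$$\|B\|_p\le d^{1/p}+C_0p\rho\,\|B\|_p=d^{2C_0\rho}+\tfrac12\|B\|_p.$$
Since $B$ is bounded, $(\mathbb E\|B\|^2)^{1/2}\le\|B\|_p\le2d^{2C_0\rho}$.

Otherwise, Corollary 3.3 bounds the second moment of every column of $B$ by $K^2\le1/(1-\rho)$. Thus $\mathbb E\|B\|^2\le d/(1-\rho)$. In both cases (2) completes the proof. ∎

### B.2 Proofs for Section 4.2

**Proof of Lemma 4.3.** We first fix $\eta$ small, with $\pi\eta\le1$ and $6C_0\eta^2\le1/2$. We then take $n_0$ large, so that $\log n\ge2$, $\epsilon\le1/12$ and $18\epsilon M^2<1$. The constants $C$ in this proof do not depend on $\eta$, $n$ or $x$.

*Step 1: Hessian bounds.* A product of three sines or cosines of distinct variables has a Hessian of norm at most $3$. Also $\|h\|\le\pi\eta\le1$. Hence
$$\|\nabla^2_{YY}W\|\le6\epsilon,\qquad\|\nabla^2_{Yx}W\|\le6\epsilon M,\qquad\|\nabla^2W\|\le6\epsilon M^2.$$
In particular, $q_x\in\mathcal P_{3n}(1/2)$. We have $\nabla^2g=-\mathbb E\nabla_x^2W+\operatorname{Cov}(\nabla_xW)$ under $q_x$. The Poincaré inequality gives
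$$\|\nabla^2g\|\le6\epsilon M^2+2(6\epsilon M)^2\le12\epsilon M^2.$$
This proves (i).

*Step 2: reduction to first order.* From now on $x$ is fixed and all norms are taken under $q_x$. Let $J=\partial Y/\partial x$ at fixed seeds. Proposition 3.2, applied to the joint law $\gamma(dx)\,q_x(dY)$, gives
$$J=-\mathcal R(\nabla^2_{Yx}W)-\mathcal R(\nabla^2_{YY}W\,J).$$
Take $p=\log n$, so that $n^{1/p}=e$ and $p\epsilon=\eta^2$. Lemma 4.1, applied to $q_x$, yields
$$\|J\|_p\le6eC_0\eta^2M+6C_0\eta^2\|J\|_p.$$
Thus $\|J\|_p\le C\eta^2M$ and $\|\mathcal R(\nabla^2_{YY}W\,J)\|_p\le C\eta^4M$.

Put $\zeta_a=\cos(Mx_a)\sin s_a+\sin(Mx_a)\sin s_a'$, so that $|\zeta_a|\le\sqrt2$. Then $\partial_{y_k}\partial_{x_a}W=-\epsilon Mh_{ak}\zeta_a\cos w_a$. Consequently,
$$\partial_{x_a}o=\frac{\epsilon M}{\sqrt n}\sum_kh_{ak}\,\mathcal R_{y_k}(\zeta_a\cos w_a)+r_a,\qquad(\mathbb E|r|^2)^{1/2}\le C\eta^4M.\tag{6}$$

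*Step 3: the triangular part.* The law $q_x$ is invariant under $Y\mapsto-Y$, so $\mathbb Ew_a=0$. The Poincaré inequality gives $\mathbb Ew_a^2\le2\pi^2\eta^2$. Since $|1-\cos w|\le|w|$, replacing $\zeta_a\cos w_a$ by $\zeta_a$ costs at most $C\eta$ in $L^2$.

Given $y$, the pairs $(s_a,s_a')$ are independent. Each has density between $e^{-3\epsilon}$ and $e^{3\epsilon}$ with respect to $\gamma$. Under $\gamma$, the variable $\zeta_a$ has mean zero and second moment $(1-e^{-2})/2$. Therefore
$$|\mathbb E[\zeta_a\mid y]|\le C\epsilon,\qquad\mathbb E[\zeta_a^2\mid y]\ge\tfrac13.\tag{7}$$

If $k>a$, the pair $(s_a,s_a')$ precedes $y_k$, so $\mathcal R_{y_k}\zeta_a=\zeta_a$. If $k<a$, it follows $y_k$, so conditional independence and (7) give $|\mathcal R_{y_k}\zeta_a|\le C\epsilon$. In both cases,
$$\big\|\mathcal R_{y_k}(\zeta_a\cos w_a)-\mathbf 1_{k>a}\zeta_a\big\|_{L^2}\le C\eta.$$

Let $H_j$ be the $j$-th harmonic number, with $H_0=0$. We have
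$$\sum_k|h_{ak}|\le3\eta\log n,\qquad\sum_{k>a}h_{ak}=\eta H_{n-a},\qquad\frac1n\sum_a(H_{n-a}-\log n)^2\le C.$$
Substituting into (6), and using $\epsilon M\eta\log n=\eta^3M=12$, gives
$$\left(\mathbb E\left|\frac{\nabla_xo}{12}-\frac{\zeta}{\sqrt n}\right|^2\right)^{1/2}\le C\left(\eta+\frac1{\log n}\right).\tag{8}$$

*Step 4: conclusion.* For small $\eta$ and large $n$, Markov's inequality shows that the vector in (8) has length at most $1/6$ with probability at least $0.95$. By (7) and Chebyshev's inequality given $y$, we have $\sum_{a\in A}\zeta_a^2\ge n/9$ with probability at least $1-C/n\ge0.95$. On both events, $|\nabla_{x_A}o|\ge12(\frac13-\frac16)=2$. ∎

**Proof of Theorem 4.4.** Take $n=\lceil e^{C_1/\rho}\rceil$, with an absolute constant $C_1$ so large that $n\ge n_0$ and $36\epsilon M^2\le\rho$. Let $m\ge0$ be the largest integer with $7n^m\le d/2$.

Consider the complete $n$-ary tree of height $m$. Each leaf holds one standard Gaussian coordinate, which is its output. Each internal node $v$ holds a block $Y^v\sim q_{x^v}$, where $x^v$ lists the outputs of its children. We order the blocks so that children precede parents. The number of coordinates is
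$$n^m+3n\,\frac{n^m-1}{n-1}\le7n^m.$$
Append independent Gaussian coordinates to reach dimension $d$.

Up to a constant, the potential at a point $\xi\in\mathbb R^d$ is $\frac12|\xi|^2+\sum_v(W+g)(x^v,Y^v)$. The outputs are unit linear functionals of disjoint blocks, so $\sum_v(|x^v|^2+|Y^v|^2)\le2|\xi|^2$. Lemma 4.3(i) gives $\|\Delta\|\le36\epsilon M^2\le\rho$.

Given all earlier coordinates, $Y^v$ has law $q_{x^v}$. The KR map therefore computes $Y^v$ from $x^v$ and its own seeds exactly as in Lemma 4.3. Call a node of height $j$ *good* if the gradient of its output with respect to $z$ has length at least $2^j$. We show by induction that every node is good with probability at least $0.8$. Leaves are always good.

The children of a node use disjoint sets of seeds, so they are good independently. After enlarging $n_0$, the set $A$ of good children has size at least $n/2$ with probability at least $0.9$. The gradients of the children's outputs have disjoint supports, so
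$$|\nabla_zo|^2\ge\sum_{a\in A}(\partial_{x_a}o)^2\,|\nabla_zx_a|^2\ge4^{j-1}|\nabla_{x_A}o|^2.$$
Condition on the seeds of all descendants, which fixes $x^v$ and $A$, and apply Lemma 4.3(ii). The node is good with probability at least $0.9^2>0.8$.

Let $\langle u,\cdot\rangle$ be the output of the root. Maximality of $m$ gives $2^m\ge\frac12(d/14)^{\log2/\log n}\ge\frac14d^{c\rho}$ for a small absolute constant $c$. ∎

## C Discussion on Random Orders

### C.1 Proofs for Section 5.1

**Proof of Proposition 5.1.** Condition on the first $k$ indices of $\pi$ and on the values generated at them. This determines $B_k$. The next index is uniform among the remaining $d-k$. Let $\psi$ be the next row of $\Psi$. By Lemma 3.1 and Corollary 3.3,
$$|\psi|\le\beta,\qquad\mathbb E[\psi\psi^\top\mid\text{past}]\preceq\frac{\beta^2}{d-k}I.\tag{9}$$
Put $N=I+(1+\lambda)\psi\psi^\top$. For $v\in\mathbb R^k$ and $t\in\mathbb R$,
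$$|B_{k+1}(v,t)|^2=|B_kv|^2+(\psi^\top B_kv+t)^2\le v^\top B_k^\top NB_kv+(1+1/\lambda)t^2.$$
Monotonicity of eigenvalues and the Lieb–Thirring inequality give
$$\operatorname{tr}(B_{k+1}^\top B_{k+1})^q\le\operatorname{tr}\big(N^q(B_kB_k^\top)^q\big)+(1+1/\lambda)^q.$$
Since $N-I$ has rank at most one and $s\mapsto(1+(1+\lambda)s)^q$ is convex on $[0,\beta^2]$,
$$N^q\preceq I+\frac{\Lambda^q-1}{\beta^2}\,\psi\psi^\top.$$
By (9), the numbers $a_k=\mathbb E\operatorname{tr}(B_k^\top B_k)^q$ therefore satisfy $a_0=0$ and
$$a_{k+1}\le\left(1+\frac{\Lambda^q-1}{d-k}\right)a_k+(1+1/\lambda)^q.$$
Hence $a_k\le d\,(1+1/\lambda)^q\exp((\Lambda^q-1)\tau_k)$. Finally, $\mathbb E\|B_k\|^{2q}\le a_k$. ∎

**Proof of Theorem 5.2.** For (i), take $\lambda=1$ and use $\tau_d\le1+\log d$.

- If $\beta^2\le1/2$, take $q=1/(2\beta^2)$. Then $\Lambda^q\le e$, and the exponent in Proposition 5.1 is at most $e\beta^2(1+\log d)$.
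- If $\beta^2>1/2$, take $q=1$. The exponent is at most $2\beta^2(1+\log d)$.

Now apply (2).

For (ii), we have $\tau_k\le\log(d/(d-k))\le\log\log d$. Fix $\lambda$ so small that $\sqrt\Lambda\le K^{1+\delta/2}$. Choose $q$ by $\Lambda^q=\log d/(\log\log d)^2$, so that $q\ge1$ for large $d$. The exponent in Proposition 5.1 is then $(1+o(1))L_d\log\sqrt\Lambda$. Markov's inequality and (2) finish the proof. ∎

### C.2 Proofs for Section 5.2

**Proof of Lemma 5.3.** Take $0<r<\rho$ and $\ell\ge2$. Put $\rho'=(r+\rho)/2$ and $K_r=(1-r^2)^{-1/2}$.

*Step 1: one block.* Define $b\in\mathbb R^\ell$ by $b_1=1$ and $b_k=rK_r|b_{<k}|$. Then $|b_{\le k}|=K_r^{k-1}$ and $b_\ell=rK_r^{\ell-1}$. Let $v_k=b_{<k}/|b_{<k}|$, padded with zeros.

Let $\Gamma_k$ be $r$ times a reflection on the plane spanned by $v_k$ and $e_k$, and zero on its orthogonal complement. We choose the reflection so that
$$\Gamma_ke_k=-r\sqrt{1-r^2}\,v_k-r^2e_k.$$
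Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$. For large $\theta$, define $\nu\propto e^{-V}$ and a point $x^*$ by
$$V(x)=\frac{|x|^2}2+\frac12\sum_{k=2}^\ell\chi\left(\frac{\log|x|}{\log\theta}-k\right)x^\top\Gamma_kx,\qquad x^*=(0,\theta^2,\dots,\theta^\ell).$$
The summands have disjoint compact supports, and $\|\nabla^2V-I\|\le r+C/\log\theta$. So $\nu\in\mathcal P_\ell(\rho')$ for large $\theta$.

We compute $\psi_k(x^*)$ as $\theta\to\infty$ from Lemma 3.1(ii), with $r$ and $\ell$ fixed. Let $\xi=(x^*_{\le k},0)$. Near $\xi$ the $k$-th cutoff equals one, so
$$\nabla V(\xi)=(I+\Gamma_k)\xi=\theta^k(I+\Gamma_k)e_k+O(\theta^{k-1}).$$
Its $k$-th entry is positive, and its later entries are exactly zero.

Condition on $X_{<k}=x^*_{<k}$ and $X_k>\theta^k$. Then $\langle\nabla V(\xi),X-\xi\rangle\ge0$. We integrate by parts on this half-space. There is no boundary term, because $X_k-\xi_k$ vanishes on the boundary. By strong convexity,
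$$\ell-k+1=\mathbb E\langle\nabla V(X),X-\xi\rangle\ge(1-\rho')\,\mathbb E|X-\xi|^2.$$
As $\nabla V$ is $2$-Lipschitz, $\mathbb E\nabla V(X)=\nabla V(\xi)+O(1)$.

Now condition only on $X_{<k}=x^*_{<k}$, and put $\xi'=(x^*_{<k},0)$. The same computation gives
$$\ell\ge(1-\rho')\,\mathbb E|X-\xi'|^2-|\nabla V(\xi')|\,\mathbb E|X-\xi'|.$$
Since $\nabla V(0)=0$, it follows that $\mathbb E|\nabla V(X)|=O(\theta^{k-1})$. Lemma 3.1(ii) now yields
$$\psi_k(x^*)\longrightarrow\frac{r\sqrt{1-r^2}}{1-r^2}\,v_k=rK_rv_k.$$
Hence the first column of $B^\nu(x^*)$ tends to $b$. Fix a large $\theta$ and a ball $O$ around $x^*$ on which $B^\nu_{\ell1}\ge\frac12rK_r^{\ell-1}$.

*Step 2: linking the blocks.* Let $G(s)=\log\int e^{sy_1}\nu(dy)$. Linear tilts preserve $\mathcal P_\ell(\rho')$, so $0\le G''\le1/(1-\rho')$ and the higher derivatives of $G$ are bounded. Choose $\alpha\in(0,1)$ with $\alpha+\alpha^2/(1-\rho')\le\rho-\rho'$. This choice does not depend on $\ell$.

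Generate $m/\ell$ blocks as follows. The first has law $\nu$. If the previous block ends with the value $t$, the next has law $e^{\alpha ty_1-G(\alpha t)}\nu(dy)$. The extra terms $G(\alpha t)-\alpha ty_1$ in the joint potential involve disjoint pairs of coordinates. The joint law therefore lies in $\mathcal P_m(\rho)$.

The conditional law of the first coordinate of each later block depends on the past only through $t$. In (5) we have $\partial_t\partial_yU=-\alpha$ and $\partial_y^2U\le2$, so its quantile derivative in $t$ is at least $\alpha/2$. Given this first coordinate, the rest of the block has the same conditional law as under $\nu$. If all blocks lie in $O$, the chain rule gives
$$B_{m1}\ge\big(\alpha rK_r^{\ell-1}/4\big)^{m/\ell}.$$
Choose $r$ so that $K_r>K^{1-\delta}$, and then $\ell$ so large that the right side is at least $K^{(1-\delta)m}$.

Because $O$ is bounded, the probability that a block lies in $O$, given that the previous one does, is at least some $p_0>0$. We may also assume $\nu(O)\ge p_0$. All blocks then lie in $O$ with probability at least $p_0^m$. ∎

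**Proof of Theorem 5.4.** Apply Lemma 5.3 with $\delta/3$. Let $m$ be the largest multiple of $\ell$ with $m\le(1-\delta/3)L_d$. Take the product of $\lfloor d/m\rfloor$ copies of the chain, padded with independent Gaussians.

Generate $\pi$ by sorting independent uniform times in $[0,1]$, one for each coordinate. The sample has the target law in every order, so it is independent of these times. Call a copy *successful* if its times are increasing and below $1/3$, and its values lie in the event of Lemma 5.3.

The copies succeed independently. Since $\log m!\le m\log m\le(1-\delta/3)\log d$, each succeeds with probability at least
$$\frac{(p_0/3)^m}{m!}\ge d^{-1+\delta/3-o(1)}.$$
With probability tending to one, some copy succeeds and at most $\lfloor d/2\rfloor$ times lie below $1/3$.

Because the target is a product, a successful copy is generated by its own KR map in its natural order. So $B_{\lfloor d/2\rfloor}$ has an entry of size at least $K^{(1-\delta/3)m}$. Since $(1-\delta/3)^2>1-\delta$, equation (2) proves the first claim.

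For any other law of $\pi$, relabel the coordinates of this target by an independent uniform permutation. Relative to the original labels, the order is again uniform. The failure probability averaged over relabelings thus tends to zero. For each $d$, choose a relabeling whose failure probability is at most this average. ∎
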